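# The Price of Brevity: When Concise Robust Sufficient Reasons Force a Shallow Decision Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A *robust sufficient reason* is a set of features that, once fixed, preserves a prediction under every perturbation of size at most $\epsilon$ to the other features. Self-explaining networks are trained to output small reasons of this kind. We prove two limits on what such models can compute, both independent of architecture and input dimension.

(i) If every point of a product of intervals has a reason of size at most $k$, for a common radius however small, then the classifier is exactly a decision tree that reads at most $k^5$ features.

(ii) If the features are independent and uniform, or independent and Gaussian, an average size of $k$ suffices. The classifier then agrees with a tree wherever its reasons are valid, except on a set of small probability. For a fixed error, number of classes and $\ell_\infty$ radius, and for large $k$, the depth is $k^{O(1/\epsilon^2)}$ in the uniform case and $\exp(O(\log^2 k/\epsilon^2))$ in the Gaussian case.

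The Gaussian bound is optimal up to the constant in the exponent. The uniform exponent must be $\Omega(1/\epsilon)$, and for Laplace features no such bound exists. For uniform features and fixed $\epsilon$, a comparable tree can be evaluated in polynomial time from black-box access to the predictions.

## 1 Introduction

Finding a smallest sufficient reason for a neural network's prediction is intractable. Bassan, Eliav and Gur (2025) responded by moving the task into training. Their method, *sufficient subset training* (SST), produces a network that returns a reason together with each prediction. Their experiments show trade-offs among accuracy, faithfulness, explanation size and perturbation radius. They leave open how much of this cost is due to the training procedure, and how much any self-explaining model must pay.

For reasons that hold over the *entire* input space, there is a classical answer. A Boolean function whose inputs all have such reasons of size $k$ has a decision tree of depth $k^2$ (Blum and Impagliazzo, 1987; Tardos, 1989). The proof uses the fact that reasons for opposite predictions must share a feature.

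The robust reasons of SST hold only within a small ball. Reasons for distant inputs need not share any feature, so the classical proof fails. The difference also appears in practice: one SST model for MNIST is 99.28% faithful under small perturbations, but only 11.82% faithful when the unselected pixels are set to zero (Bassan et al., 2025). This suggests that a model could be easy to explain locally while needing arbitrarily many features to evaluate.

**Our contributions.** We determine when that is possible in several basic settings.

1. On a product of intervals, reasons of size $k$ at *all* inputs force a tree of depth $k^5$, whatever their common radius (Theorem 1).
2. For independent uniform or Gaussian features, small *average* size forces an approximating tree of dimension-free depth (Theorem 2). This holds at every level of faithfulness and bounds the accuracy of every training method.
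3. In the average case, both the radius and the tails of the features matter. Our lower bound for Gaussian features matches the upper bound up to the constant in the exponent (Theorem 3).
4. Under the assumptions of Theorem 2, a post-hoc algorithm yields a nearby classifier whose reasons are valid under every masking strategy (Theorem 4).

## 2 Forms of Conciseness

Let $\mathcal X\subseteq\mathbb R^n$ be a product of intervals, possibly unbounded, and let $f:\mathcal X\to[c]$ be a classifier with $c\ge2$. Logarithms are natural.

**Definition 1.** A set $S\subseteq[n]$ is an *$\epsilon$-robust sufficient reason* at $x$ if $f(z)=f(x)$ for all $z\in\mathcal X$ with $z_S=x_S$ and $\|z-x\|_\infty\le\epsilon$.

The strongest form of conciseness asks for a small reason at every input. Experiments measure a weaker form, based on averages over a random input $X$.

**Definition 2.** A *self-explaining model of radius $\epsilon$* is a triple $(f,S,G)$. Here $f$ and $x\mapsto S(x)\subseteq[n]$ are Borel maps, and $G$ is a Borel set on which $S(x)$ is an $\epsilon$-robust sufficient reason. Its *faithfulness* is $\Pr[X\in G]$, and its *mean size* is $\mathbb E[\,|S(X)|\,\mathbf 1_G(X)]$.

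For an SST network, $f$ is the predicted class and $S$ is the thresholded explanation output.

**Definition 3.** A *decision tree of depth $D$* reads at most $D$ features, one at a time, and then outputs a class. Each choice may depend arbitrarily on the real values already read. In probabilistic statements, this dependence is Borel.

Depth therefore counts features and places no limit on branching. No such limit is possible here, since every function of one feature has reasons of size one. The features that a tree reads on $x$ form a sufficient reason for its output at every radius. Our results give converses to this observation.

## 3 Limits of Concise Self-Explanation

**Conciseness at every input.** Under the strongest requirement, shrinking the radius gains at most a polynomial.

**Theorem 1.** *Let $\epsilon>0$ and $k\in\mathbb N$. If every $x\in\mathcal X$ has an $\epsilon$-robust sufficient reason of size at most $k$, then $f$ is computed exactly by a decision tree of depth at most $k^5$.*

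Since $\epsilon$ does not appear in the bound, the theorem also holds for $\ell_p$ balls. The radius must be common to all inputs, however. The classifier $\mathbf 1[\prod_i x_i>0]$ on $\mathbb R^n$ needs depth $n$, yet it has reasons of size at most one if the radius may depend on $x$.

*Proof sketch.* An interaction among features on a large box is a sum of interactions on small boxes. The classical bound applies on each small box, so no interaction involves more than $k^2$ features. Disjoint interactions of the highest order can all be witnessed near a single input, so there are at most $k$ of them. Reading their features lowers the highest order. Appendix A gives the proof.

**Conciseness on average.** Our main result allows large or invalid reasons at some inputs.

**Theorem 2.** *Let $\epsilon\in(0,1]$, $\eta\in(0,\frac12]$, $k\ge1$ and $K=ck/(\eta\epsilon)$. Let $(f,S,G)$ be a self-explaining model of radius $\epsilon$ and mean size at most $k$. In each case below, there is a decision tree $T$ of depth at most $D$ with*
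$$\Pr[X\in G\text{ and }T(X)\ne f(X)]\le\eta .$$

*(i) If $X$ is uniform on $\mathcal X=[0,1]^n$, then $D=K^{C/\epsilon^2}$.*

*(ii) If $X$ is standard Gaussian on $\mathcal X=\mathbb R^n$, then $D=\exp\!\big(C\epsilon^{-2}\log^2\max\{K,K_0(\epsilon)\}\big)$.*

*Here $C$ is an absolute constant and $K_0$ depends only on $\epsilon$.*

*Proof sketch.* The tree reads a feature if it occurs often in the reasons, or if it has large influence on a smoothed class indicator. A potential function bounds the number of reads. Suppose two classes both retain substantial mass inside $G$ when the tree stops. Small influences let us couple these classes within $\ell_\infty$ distance $\epsilon$. Because every feature is now rare in the reasons, the noise in the coupling usually makes the two reasons disjoint. A hybrid of the two inputs then belongs to both classes, which is impossible. Appendix B gives the proof.

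**The accuracy trade-off.** Suppose $X$ comes with a label, and let $\mathrm{OPT}(D)$ be the supremum of the accuracies of depth-$D$ trees. Under either distribution in Theorem 2, every model of radius $\epsilon$, mean size at most $k$ and faithfulness at least $1-\delta$ satisfies
$$\text{accuracy}\le \mathrm{OPT}(D)+\delta+\eta .$$
Conversely, every tree of depth at most $k$ is such a model with $\delta=0$. For uniform features and a fixed radius, this identifies the accuracy attainable by concise self-explanation, up to a polynomial change in $k$ and the additive term $\delta+\eta$.

**Dependence on the radius and the tails.** The radius-free bound of Theorem 1 does not survive averaging.

**Theorem 3.** *Fix $\epsilon\in(0,\frac12]$. In each case below, there are binary self-explaining models of radius $\epsilon$, with $G=\mathcal X$ and mean size $k$, that disagree with every depth-$D$ tree with probability greater than $1/5$.*

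*(i) Independent uniform features: $k$ is arbitrarily large and $D\ge k^{1/(3\epsilon)}$.*

*(ii) Independent standard Gaussian features: $k$ is arbitrarily large and $D\ge\exp(\log^2k/(3\epsilon^2))$.*

*(iii) Independent features of density $e^{-|x|}/2$: $k<2$ and $D$ is arbitrarily large.*

*Proof sketch.* The classifier tests whether any of many rare events occurs. Its reason fixes only the events that a small perturbation could affect, whereas a tree must inspect a constant fraction of all of them. Appendix C gives the proof.

## 4 Self-Explaining Models Without Retraining

The tree in Theorem 2 is defined using $G$, and membership in $G$ may be hard to test. A somewhat deeper tree can be obtained from the predictions alone. We count an evaluation of $f$, a sample of one feature, and an arithmetic operation as one step each.

**Theorem 4.** *Assume the setting of Theorem 2, with faithfulness at least $1-\delta$. There is a randomized algorithm, given $n,c,D,\eta$ and black-box access to $f$, with the following properties.*

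*(i) For each random seed $\omega$, it computes a decision tree $T_\omega$ of depth $\mathrm{poly}(D,c,1/\eta)$.*

*(ii) On input $x$, it returns $T_\omega(x)$ and the features read, in $\mathrm{poly}(n,D,c,1/\eta)$ steps.*

*(iii) $\Pr_{\omega,X}[T_\omega(X)\ne f(X)]\le\delta+2\eta$.*

*Proof sketch.* We follow the greedy noise-stabilizing strategy of Blanc, Lange and Tan (2021), building only the path taken by $x$. Theorem 2 supplies the shallow tree that the analysis of this strategy requires. Appendix D gives the proof.

For uniform features and fixed $\epsilon$, the running time is polynomial in $n,k,c,1/\eta$. The returned features determine $T_\omega(x)$ under every completion, so they are baseline, probabilistic and robust reasons for $T_\omega$ simultaneously. The algorithm never uses $S$; concise local reasons only need to exist. This is consistent with worst-case hardness, because the classifier may change on some inputs and the reasons need not be smallest.

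## 5 Related Work

**Robust sufficient reasons.** Reasons restricted to a ball were studied by La Malfa et al. (2021), Wu et al. (2023) and Izza et al. (2024), mainly as objects to compute. Bassan et al. (2024, 2026) compare the computational complexity of local and global explanations. Bressan et al. (2024) characterize approximation by shallow trees over a given class of splits. Our question is which classifiers admit small robust reasons at all.

**Certificates and decision trees.** The closest results are Smyth's (2002) average-case version of the classical quadratic bound, and its application to explanations by Blanc, Lange and Tan (2021). Blanc et al. (2023) find exact certificates with an NP oracle. These results start from certificates valid on whole subcubes, while ours need validity only inside a ball.

The theorems of Friedgut (1998), Hatami (2009) and Benjamini et al. (2016) give juntas or trees with bounds exponential in total influence; Austin (2016) treats Lipschitz functions. A classifier with reasons of size $k$ can have influence of order $k$, so these influence bounds are exponential in $k$.

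**Techniques.** Theorem 1 adapts the Nisan–Smolensky argument on monomials of maximum degree (see Buhrman and de Wolf, 2002). Theorem 2 uses hypercontractivity in the manner of Kahn, Kalai and Linial (1988), and coordinatewise coupling in the manner of Marton (1986). Its energy increment comes from Jones (2016), who credits O'Donnell, Servedio, Tan and Wan. The new step is to combine these tools into a coupling that is short in $\ell_\infty$ and also separates the reasons. Our lower bounds use the tribes function of Ben-Or and Linial (1985).

## 6 Limitations

For uniform features, we do not determine the optimal exponent, which lies between $\Omega(1/\epsilon)$ and $O(1/\epsilon^2)$. We also do not know whether the exponent five in Theorem 1 can be lowered. The constants in Theorem 2 are too large to give numerical bounds on current benchmarks.

Theorem 2 assumes independent features, which natural images do not have. Some assumption is necessary, as Theorem 3(iii) shows. Finally, our hypotheses require actual robust sufficiency. Surviving a particular gradient attack does not establish it.

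## 7 Conclusion

Robust sufficient reasons are local statements, but their conciseness restricts the whole classifier. If it holds everywhere on a product of intervals, the classifier is a shallow tree. If it holds on average over independent uniform or Gaussian features, the classifier is close to such a tree on the inputs it explains correctly. In these settings, no choice of architecture or training objective avoids the restriction.

# Appendix

Appendices A–D prove Theorems 1–4, in that order.

## A Proof of Theorem 1

We use the following classical fact (Buhrman and de Wolf, 2002). If every input of a function $\{0,1\}^m\to\{0,1\}$ has a certificate of size at most $k$, then the function has a decision tree of depth at most $k^2$. Its real multilinear polynomial therefore has degree at most $k^2$.

Let $f_b=\mathbf 1[f=b]$. For a nonempty $M\subseteq[n]$, assignments $u,v$ to $M$, and an assignment $z$ to the other features, define
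$$\Delta_Mf_b(u,v;z)=\sum_{A\subseteq M}(-1)^{|A|}f_b(v_A,u_{M\setminus A},z).$$
Call $M$ *interacting* if this is nonzero for some $b,u,v,z$. Let $d$ be the largest size of an interacting set. If there is none, put $d=0$. In that case no single-feature change affects $f$, so $f$ is constant.

**Interactions have short witnesses.** The operator $\Delta_M$ is a product of one-coordinate differences. Subdivide the segment from $u_i$ to $v_i$ into steps of length at most $\epsilon$, for each $i\in M$, and expand the product. This writes $\Delta_Mf_b(u,v;z)$ as a finite sum of differences on small boxes. Hence every interacting set has a witness with $\|u-v\|_\infty\le\epsilon$.

**The order is at most $k^2$.** Consider the Boolean cube formed by the vertices of a short witness. Any two vertices are within distance $\epsilon$. A robust reason at a vertex, intersected with $M$, is therefore a certificate for $f_b$ on this cube. The nonzero number $\Delta_Mf_b$ is, up to sign, the coefficient of degree $|M|$. Thus $|M|\le k^2$.

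**Few interactions of highest order are disjoint.** Suppose $|M|=d\ge1$. Then $\Delta_Mf_b(u,v;z)$ does not depend on $z$. Indeed, changing $z_j$ changes it by a difference $\Delta_{M\cup\{j\}}f_b$, which is zero.

Take a maximal family $M_1,\dots,M_r$ of disjoint interacting sets of size $d$, with short witnesses $(b_s,u^s,v^s)$. Choose $x\in\mathcal X$ with $x_{M_s}=u^s$ for every $s$. By the previous paragraph, each witness remains nonzero when the features outside $M_s$ are set according to $x$. So some change of size at most $\epsilon$, supported on $M_s$, changes $f(x)$. Every robust reason at $x$ must therefore meet every $M_s$, and $r\le k$.

**The tree.** Read the at most $kd$ features in $H=\bigcup_sM_s$. The restricted classifier still satisfies the hypothesis. Each of its interacting sets is interacting for $f$ and disjoint from $H$, so by maximality it has size at most $d-1$. Repeating gives depth at most
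$$k\sum_{d=1}^{k^2}d=\frac{k^3(k^2+1)}2\le k^5.\qquad\square$$

## B Proof of Theorem 2

Let $\nu$ be the law of one feature, and let $\mu=\nu^m$ in whichever dimension $m$ is under discussion. Norms are taken with respect to $\mu$. Write $\mathbb E_j$ for integration over coordinate $j$, and set
$$\mathrm{Inf}_j(g)=\|g-\mathbb E_jg\|_2^2 .$$
The letter $C$ denotes absolute constants that may change between lines.

### B.1 Noise with bounded steps

Put $N=\lceil6/\epsilon\rceil$ and $a=1/N$. Let $\Pi$ be conditional expectation under $\nu$ onto the cells $I_i=[ia,(i+1)a)$, for $i\in\mathbb Z$. Let $\Pi'$ be the same operator for the cells shifted by $a/2$. Cells of measure zero are ignored. Define
$$P=\Pi\,\Pi'\,\Pi .$$
This is a self-adjoint, positive semidefinite Markov operator. A step of $P$ ends in the same cell or an adjacent one, so it moves a point by at most $2a$.

Let $\rho$ be the norm of $P$ on mean-zero functions of one feature. We also write $P$ for its tensor powers, which move all coordinates independently. Define the nondecreasing function
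$$\beta(s)=\sup\{\|\mathbf 1_E\cdot Pg\|_2:\ m\ge0,\ \mu(E)\le s,\ \|g\|_2\le1\}.$$
Since $\langle P\mathbf 1_E,g\rangle=\langle\mathbf 1_E,\mathbf 1_E\cdot Pg\rangle$, Cauchy–Schwarz gives
$$\|P\mathbf 1_E\|_2^2\le\beta(\mu(E))^2\,\mu(E).\tag{1}$$

**Lemma 1.** *We have $\beta(s(\theta))\le2\theta$ in the following cases.*

*(i) $\nu$ is uniform, $\theta\in(0,1)$ and $s(\theta)=\theta^{4N^2+4}$. Moreover, $1-\rho\ge N^{-2}$.*

*(ii) $\nu$ is Gaussian, $0<\theta\le\theta_0(N)$ and $s(\theta)=\exp(-CN^2\log^2(1/\theta))$. Moreover, $\rho<1$.*

*Proof.* In both cases we will see that the one-dimensional $P$ is compact. Let $\varphi_0=1,\varphi_1,\dots$ be orthonormal eigenfunctions for its positive eigenvalues $\lambda_0=1,\lambda_1,\dots$. We will choose positive weights with $w_0=1$ and
$$\sum_{l\ge1}w_l^2\|\varphi_l\|_4^2\le\tfrac14 .\tag{2}$$

**From weights to a bound on $\beta$.** Define $U\varphi_l=w_l\varphi_l$, with $U=0$ on $\ker P$. If $h$ has mean zero and $H=\|h\|_2$, then $Uh$ has mean zero, and (2) gives $\|Uh\|_4\le H/2$. For any constant $y$,
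$$\mathbb E(y+Uh)^4\le y^4+\tfrac32y^2H^2+\tfrac12|y|H^3+\tfrac1{16}H^4\le(y^2+H^2)^2 .$$
So $U$ is a contraction from $L^2$ to $L^4$. By Minkowski's integral inequality, so is every tensor power of $U$ (Beckner, 1975).

Let $W$ be an upper bound for $\prod_jw_{l_j}^{-1}$ over all finite sequences with $\prod_j\lambda_{l_j}\ge\theta$. For $\|g\|_2\le1$, expand $Pg$ in product eigenfunctions. The part with eigenvalues below $\theta$ has $L^2$ norm at most $\theta$. The remaining part is the image under $U^{\otimes m}$ of a function of $L^2$ norm at most $W$, so its $L^4$ norm is at most $W$. Hölder's inequality gives
$$\beta(s)\le\theta+Ws^{1/4}.\tag{3}$$

**Uniform features.** On the $N$ cells, $P$ is the walk that moves to each existing neighbor with probability $1/4$ and otherwise stays. For $1\le l<N$, its eigenvalues and eigenfunctions are
$$\lambda_l=\cos^2\frac{\pi l}{2N}\le e^{-2l^2/N^2},\qquad \varphi_l|_{I_i}=\sqrt2\cos\frac{\pi l(i+1/2)}N .$$
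Thus $1-\rho=\sin^2(\pi/2N)\ge N^{-2}$. The weights $w_l=\lambda_l^{N^2}$ satisfy (2), because $2\sum_{l\ge1}e^{-4l^2}<1/4$. We can take $W=\theta^{-N^2}$, and (3) proves (i).

**Gaussian features.** Let $h_r=\nu([ra/2,(r+1)a/2))$. In the basis of normalized cell indicators, $P$ is the tridiagonal matrix $Q^{\mathsf T}Q$. Here $Q$ contains the inner products between normalized indicators of shifted and unshifted cells. Two such cells sharing the $r$th half-cell give the entry
$$\frac{h_r}{\sqrt{(h_{r-1}+h_r)(h_r+h_{r+1})}} .$$
For $r\ge1$, this is at most $\sqrt{h_r/h_{r-1}}\le e^{-a^2(r-1)/8}$. By symmetry, it is at most $Ce^{-a^2|r|/8}$ for all $r$. Row $i$ of $Q^{\mathsf T}Q$ therefore has sum at most $Ce^{-a^2|i|/2}$.

In particular $\operatorname{tr}P\le CN^2$, so $P$ is compact. If $Pg=g$, then $\|\Pi'\Pi g\|_2=\|g\|_2$. This forces $g=\Pi g=\Pi'g$, so $g$ is constant. Hence $\rho<1$.

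Let $v$ be a unit eigenvector with eigenvalue $\lambda=e^{-\ell}$, and put $V_i=\sup_{|r|\ge i}|v_r|$. The row bound gives $\lambda V_i\le Ce^{-a^2i/2}V_{i-1}$ for $i\ge1$. Since $V_0\le1$,
$$V_i\le(C/\lambda)^ie^{-a^2i^2/4}.$$
Also $\nu(I_i)\ge a(2\pi)^{-1/2}e^{-a^2(|i|+1)^2/2}$. The corresponding eigenfunction equals $v_i/\sqrt{\nu(I_i)}$ on $I_i$, so
$$|\varphi(x)|\le C\sqrt N\,(C/\lambda)^{N|x|+1}.$$
The Gaussian bound $\mathbb Ee^{y|X_1|}\le2e^{y^2/2}$ now yields $\log\|\varphi\|_4\le CN^2(1+\ell^2)$.

Choose $w_l=\sqrt{\lambda_l/\operatorname{tr}P}\,\big/\,(2\|\varphi_l\|_4)$ for $l\ge1$. Then (2) holds, and
$$\log(1/w_l)\le CN^2\big(1+\log^2(1/\lambda_l)\big).$$
Put $\Lambda=\log(1/\theta)$. A product eigenfunction with eigenvalue at least $\theta$ has at most $\Lambda/\log(1/\rho)$ nonconstant factors, and their values of $\ell$ sum to at most $\Lambda$. We can therefore take
$$\log W=CN^2\big(\Lambda/\log(1/\rho)+\Lambda^2\big).$$
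For $\Lambda\ge\max\{1,1/\log(1/\rho)\}$, inequality (3) proves (ii). $\square$

### B.2 Coupling within a small ball

**Lemma 2.** *Let $q$ be a probability density with respect to $\nu$. There is a coupling of $Y\sim q\nu$ and $Z\sim\nu$ such that*
$$\Pr[|Y-Z|>a]\le\mathbb E_\nu\big[|q-1|\,\mathbf 1\{|q-1|>a/4\}\big].$$

*Proof.* Put $d=(q-1)\mathbf 1\{|q-1|\le a/4\}$ and $\tilde q=1+d-\mathbb Ed$. Then $\tilde q$ is a density with $|\tilde q-1|\le a/2$. With $e=q-1-d$, we have $q-\tilde q=e-\mathbb Ee$. So the total variation distance between $q\nu$ and $\tilde q\nu$ is at most $\mathbb E|e|$, which is the claimed bound. It remains to couple $\tilde q\nu$ and $\nu$ within distance $a$.

Let $\tilde F,F$ be their distribution functions, and put $M(x)=\min\{F(x),1-F(x)\}$. Then $|\tilde F-F|\le aM/2$. For both choices of $\nu$, the Lebesgue density is at least $\frac34M$.

If $\Delta=F(x+a)-F(x)$, then $M\ge M(x)-\Delta$ on $[x,x+a]$, so $\Delta\ge\frac34a(M(x)-\Delta)$. As $a\le1/6$, this implies $\Delta\ge aM(x)/2$. The same argument applies on $[x-a,x]$. Thus
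$$F(x-a)\le\tilde F(x)\le F(x+a),$$
and the quantile coupling moves by at most $a$. $\square$

This coupling composes a maximal coupling with a quantile coupling, so it can be chosen measurably in any parameter of $q$.

For the next two lemmas, fix $\gamma\in(0,1]$ and $\tau>0$, and put $t=a\gamma/40$.

**Lemma 3.** *Let $\mu(A)=\alpha\ge\gamma$ and $u=P\mathbf 1_A$. Suppose $\mathrm{Inf}_j(u)\le\tau$ for every $j$. There is a coupling of $X'\sim(u/\alpha)\mu$ and $Z\sim\mu$ such that*
$$\Pr\big[\|X'-Z\|_\infty>a\ \text{ or }\ u(X')<\alpha/10\big]\le\frac1{10}+\frac{\beta(\tau/t^2)^2}{t}.$$

*Proof.* Let $u_j=\mathbb E[u\mid x_1,\dots,x_j]$ and $d_j=u_j-u_{j-1}$. The first $j$ coordinates of $X'$ have density $u_j/\alpha$. Given the earlier coordinates, $X'_j$ has density $1+d_j/u_{j-1}$.

Generate the pairs $(X'_j,Z_j)$ in order, using Lemma 2. Each $Z_j$ has law $\nu$ given the past, so $Z\sim\mu$.

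Let $F_j$ be the event that $j$ is the first index with $u_j<\alpha/10$. Then
$$\Pr[X'\in F_j]=\mathbb E_\mu[u_j\mathbf 1_{F_j}]/\alpha\le\mu(F_j)/10 .$$
These events are disjoint, so their total probability is at most $1/10$.

By Lemma 2, the probability that $u_{j-1}(X')\ge\alpha/10$ and $|X'_j-Z_j|>a$ is at most
$$\frac1\alpha\mathbb E_\mu\big[|d_j|\mathbf 1\{|d_j|>t\}\big]\le\frac1{\alpha t}\mathbb E_\mu\big[d_j^2\,\mathbf 1\{|d_j|>t\}\big].\tag{4}$$
Jensen's inequality gives $\|d_j\|_2^2\le\mathrm{Inf}_j(u)\le\tau$, and hence $\mu(|d_j|>t)\le\tau/t^2$.

Since $P$ commutes with integration over coordinates, $d_j=Pe_j$, where $e_j$ is the $j$th martingale difference of $\mathbf 1_A$. By the definition of $\beta$, (4) is at most $\beta(\tau/t^2)^2\|e_j\|_2^2/(\alpha t)$. Summing over $j$ and using $\sum_j\|e_j\|_2^2\le\alpha$ finishes the proof. $\square$

**Lemma 4.** *Let $A,B$ each have measure at least $\gamma$, let $S:A\cup B\to2^{[m]}$ be measurable, and let $\kappa\ge1$. Suppose that:*

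*(a) $\mathrm{Inf}_j(P\mathbf 1_A)\le\tau$ and $\mathrm{Inf}_j(P\mathbf 1_B)\le\tau$ for every $j$;*

*(b) the numbers $\mu\{x\in A\cup B:j\in S(x)\}$ are each at most $\tau$ and sum to at most $\kappa$;*

*(c) $\beta(\tau/t^2)^2\le a\gamma^2/(400\kappa)$.*

*Then there are $x\in A$ and $y\in B$ with $\|x-y\|_\infty\le\epsilon$ and $S(x)\cap S(y)=\emptyset$.*

*Proof.* Apply Lemma 3 to $A$ and to $B$, using a common $Z$, to obtain $X'$ and $Y'$. By (c), each coupling fails with probability at most $1/5$. Let $\mathcal E$ be the event that neither fails, so $\Pr[\mathcal E]\ge3/5$.

By reversibility, $X'$ has the law of one $P$-step from a point $X\sim\mu(\cdot\mid A)$. Draw such an $X$ from its conditional law given $X'$. Draw $Y\in B$ from $Y'$ in the same way, with independent randomness. On $\mathcal E$, almost surely,
$$\|X-Y\|_\infty\le2a+a+a+2a\le\epsilon .$$

Put $A_j=\{x\in A:j\in S(x)\}$, $\alpha=\mu(A)$ and $u=P\mathbf 1_A$. Then
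$$L_j:=\Pr[j\in S(X)\mid X']=\frac{P\mathbf 1_{A_j}(X')}{u(X')}.$$
The density of $X'$ is $u/\alpha$, and $u(X')\ge\alpha/10$ on $\mathcal E$. Using (1), (b), (c) and $t\le1$,
$$\sum_j\mathbb E[L_j^2\mathbf 1_{\mathcal E}]\le\frac{10}{\alpha^2}\sum_j\|P\mathbf 1_{A_j}\|_2^2\le\frac{10\kappa\beta(\tau)^2}{\gamma^2}\le\frac1{40}.$$
The same bound holds for $L'_j=\Pr[j\in S(Y)\mid Y']$. Given $(X',Y',Z)$, the points $X$ and $Y$ are independent. Hence, by Cauchy–Schwarz,
$$\Pr[\mathcal E\text{ and }S(X)\cap S(Y)\ne\emptyset]\le\sum_j\mathbb E[L_jL'_j\mathbf 1_{\mathcal E}]\le\frac1{40}.$$
This is smaller than $\Pr[\mathcal E]$, so the required pair exists. $\square$

### B.3 Building the tree

**Lemma 5.** *Let $R$ be a self-adjoint Markov operator on $L^2(\nu)$, with norm at most $r<1$ on mean-zero functions. Write $R$ also for its tensor powers. Then*
$$\mathbb E_{x_j}\|R(g|_{x_j})\|_2^2-\|Rg\|_2^2\ge(1-r^2)\,\mathrm{Inf}_j(Rg).$$

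*Proof.* Let $h$ be the result of applying $R$ to $g$ in all coordinates except $j$, and put $h'=h-\mathbb E_jh$. Let $R_j$ act in coordinate $j$. The first term on the left is $\|h\|_2^2$, and $Rg=\mathbb E_jh+R_jh'$. By orthogonality, the left side equals
$$\|h'\|_2^2-\|R_jh'\|_2^2\ge(1-r^2)\|h'\|_2^2 .$$
Finally, $\|h'\|_2^2\ge\|R_jh'\|_2^2=\mathrm{Inf}_j(Rg)$. $\square$

**Parameters.** Set
$$\gamma=\frac\eta{3c},\qquad\kappa=\frac{3k}\eta,\qquad t=\frac{a\gamma}{40},\qquad\theta=\frac\gamma{40}\sqrt{\frac a\kappa},\qquad\tau=t^2s(\theta).$$
Then $\sqrt K\le1/\theta\le K^C$ and $1/t\le K^C$.

In the Gaussian case, we may increase $k$ so that $K\ge K_0(\epsilon)$. We choose $K_0$ large enough that $\theta\le\theta_0(N)$ and $(1-\rho^2)^{-1}\le K$. In both cases, Lemma 1 gives condition (c) of Lemma 4.

**The reading rule.** Consider a node where the features in $J$ have been read and have values $x_J$. For each class $b$, let $G_b$ be the set of completions of $x_J$ that lie in $G$ and have class $b$. For $j\notin J$, let
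$$p_j=\Pr[X\in G,\ j\in S(X)\mid X_J=x_J].$$
Read the least $j\notin J$ such that $p_j>\tau$, or $\mathrm{Inf}_j(P\mathbf 1_{G_b})>\tau$ for some $b$. If there is no such feature, stop. These choices are Borel by Fubini's theorem.

**Depth.** Assign to the node the potential
$$\Psi=\sum_{j\notin J}p_j+\frac{1-\sum_b\|P\mathbf 1_{G_b}\|_2^2}{1-\rho^2}.$$
It is nonnegative, since the $G_b$ are disjoint and $P$ is a contraction. At the root it is at most $\Psi_0=k+(1-\rho^2)^{-1}\le K^C$.

Reading $j$ decreases the first term by $p_j$ in expectation. By Lemma 5, it decreases the second term by at least $\sum_b\mathrm{Inf}_j(P\mathbf 1_{G_b})$ in expectation. Each read thus decreases $\Psi$ by at least $\tau$ in expectation, so the expected number of reads is at most $\Psi_0/\tau$.

Truncate the tree at depth $\lceil3\Psi_0/(\tau\eta)\rceil$. By Markov's inequality, this affects probability at most $\eta/3$. Substituting the two values of $s(\theta)$ gives the depth bounds in the theorem.

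**Error.** Label each leaf with a class maximizing $\mu(G_b)$. The expectation of $\sum_{j\notin J}p_j$ at the leaf is at most $k$. So this sum exceeds $\kappa$ with probability at most $\eta/3$.

Consider a leaf that was not truncated and has $\sum_{j\notin J}p_j\le\kappa$. Suppose two distinct classes $b,b'$ satisfy $\mu(G_b),\mu(G_{b'})\ge\gamma$. Apply Lemma 4 to these sets and the map $S(\cdot)\setminus J$. It gives $x,y\in G$ that agree on $J$ and satisfy
$$f(x)\ne f(y),\qquad\|x-y\|_\infty\le\epsilon,\qquad S(x)\cap S(y)\subseteq J.$$
Let $z$ equal $x$ on $S(x)$ and $y$ elsewhere. Then $z\in\mathcal X$ is within distance $\epsilon$ of both points. It agrees with $x$ on $S(x)$ and with $y$ on $S(y)$. Robust sufficiency gives $f(x)=f(z)=f(y)$, a contradiction.

At such a leaf, therefore, every class other than the label has $\mu(G_b)<\gamma$. The conditional probability of an error inside $G$ is at most $c\gamma=\eta/3$. Adding the three contributions proves Theorem 2. $\square$

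## C Proof of Theorem 3

Take $M\ge2$ disjoint blocks of $w$ features. Call a block *on* if all its features are at least $t$, and *near* if they are all at least $t-\epsilon$. Choose the threshold $t$ so that each block is on with probability $1/M$.

Let $f$ indicate whether some block is on, and let $S(x)$ be the union of the near blocks. A block that is not near cannot be turned on by an $\epsilon$-perturbation. Hence $S(x)$ is a robust reason at every $x$, and its mean size is
$$k=wM\Pr[X_1\ge t-\epsilon]^w .$$

Consider a tree of depth $D=\lfloor M/10\rfloor$. We only strengthen it by revealing a whole block at each read, and by revealing exactly $D$ distinct blocks. With probability at least $9/10$, none of these blocks is on. Given any such observations, the probability that no block at all is on equals
$$(1-1/M)^{M-D}\in[\tfrac14,\tfrac12].$$
The tree therefore errs with probability at least $9/40>1/5$.

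**Uniform features.** Take $t=1/2$ and $M=2^w$. Then $k=w(1+2\epsilon)^w\le we^{2\epsilon w}$. Since $\log2>2/3$, we have $D\ge k^{1/(3\epsilon)}$ for large $w$.

**Gaussian features.** Take $w=1$ and let $M\to\infty$. The estimate $\Pr[X_1\ge t]\sim e^{-t^2/2}/(t\sqrt{2\pi})$ gives $\log M=(\frac12+o(1))t^2$ and $\log k=\epsilon t+O(1)$. Thus
$$\log D=(1+o(1))\frac{\log^2k}{2\epsilon^2}.$$

**Laplace features.** Take $w=1$. For all large $M$ we have $t\ge\epsilon$, and then $k=e^\epsilon<2$. $\square$

## D Proof of Theorem 4

We use a covariance inequality of O'Donnell, Saks, Schramm and Servedio (2005). We include their argument to confirm that it applies to real-valued features.

**Lemma 6.** *If $h$ is $\{0,1\}$-valued and computed by a depth-$D$ tree, then for every bounded $g$,*
$$|\mathrm{Cov}(h,g)|\le D\max_j\sqrt{2\,\mathrm{Inf}_j(g)} .$$

*Proof.* Let $X,X'\sim\mu$ be independent, and let $i_1,\dots,i_s$ be the distinct features read on $X$. Let $U^r$ equal $X$ on $\{i_{r+1},\dots,i_s\}$ and $X'$ elsewhere. Then $U^0\sim\mu$, $h(U^0)=h(X)$ and $U^s=X'$. Hence
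$$\mathrm{Cov}(h,g)=\mathbb E\big[h(X)\,(g(U^0)-g(U^s))\big].$$
Condition on the first $r-1$ answers, and suppose the tree continues. Then $i_r$ is determined, $U^{r-1}$ has law $\mu$, and $U^r$ is obtained from it by independently resampling coordinate $i_r$. The conditional expectation of $|g(U^{r-1})-g(U^r)|$ is therefore at most $\sqrt{2\,\mathrm{Inf}_{i_r}(g)}$. Sum over $r\le D$. $\square$

Theorem 2 gives a tree $T^*$ of depth at most $D$ with $\Pr[T^*(X)\ne f(X)]\le\delta+\eta$. Put
$$\xi=\frac\eta4,\qquad\sigma=\frac\xi{2cD},\qquad\tau=\frac{\sigma^2}2,\qquad D'=\Big\lceil\frac4{\sigma\tau\xi}\Big\rceil .$$
Let $R$ be the operator that resamples each coordinate independently with probability $\sigma$.

**The algorithm.** At the current node, let $g_b$ be the indicator of class $b$ as a function of the unread features.

1. Estimate each $\mathrm{Inf}_j(Rg_b)$ to within $\tau/4$, and each $\mathbb Eg_b$ to within $\xi/2$.
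2. If fewer than $D'$ features have been read and some estimated influence exceeds $\tau/2$, read the least such feature and repeat.
3. Otherwise, output a class with the largest estimated probability.

We have $\mathrm{Inf}_j(Rg_b)=\|Rg_b\|_2^2-\|\mathbb E_jRg_b\|_2^2$. Each term is the expectation of a product of two evaluations of $g_b$, at points that we can sample.

The seed $\omega$ contains a separate batch of samples for each depth, and this batch is independent of the node reached at that depth. By Hoeffding's inequality, polynomially many samples make all estimates along the path accurate with probability at least $1-\xi$. For fixed $\omega$, the algorithm's choices depend only on the values already read. This proves (i) and (ii).

**Stopping.** Fix $\omega$. The energy $\sum_b\|Rg_b\|_2^2$ lies in $[0,1]$. By Lemma 5 with $r=1-\sigma$, no read decreases it in expectation, and a read based on accurate estimates increases it by at least $\sigma\tau/4$ in expectation. The expected number of such reads is at most $4/(\sigma\tau)$. So the probability of making $D'$ of them is at most $\xi$.

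Except with probability $2\xi$ over $\omega$ and $X$, the algorithm thus stops at a leaf where the estimates are accurate and every $\mathrm{Inf}_j(Rg_b)$ is at most $\tau$.

**Accuracy.** At such a leaf, let $h_b$ indicate that the restriction of $T^*$ outputs $b$. Resampling touches one of the features it reads with probability at most $D\sigma$, so $\|Rh_b-h_b\|_1\le D\sigma$. Self-adjointness of $R$ and Lemma 6 give
$$\mathbb E[h_bg_b]\le\mathbb E[h_b\,Rg_b]+D\sigma\le\mathbb Eh_b\,\mathbb Eg_b+2D\sigma .$$
Summing over $b$, the conditional agreement of $T^*$ with $f$ is at most $\max_b\mathbb Eg_b+\xi$. The algorithm's label has conditional agreement at least $\max_b\mathbb Eg_b-\xi$.

The algorithm therefore loses at most $2\xi$ relative to $T^*$ at these leaves, and the other leaves have probability at most $2\xi$. Its total error is at most $\delta+\eta+4\xi=\delta+2\eta$. $\square$
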